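\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{booktabs}

\newcommand\mb[1]{\mathbf{#1}}
\newcommand\bH{\mb{H}}
\newcommand\bK{\mb{K}}
\newcommand\bM{\mb{M}}
\newcommand\bI{\mb{I}}
\newcommand\bZ{\mb{Z}}
\newcommand\bX{\mb{X}}
\newcommand\bY{\mb{Y}}
\newcommand\bU{\mb{U}}
\newcommand\bV{\mb{V}}
\newcommand\bA{\mb{A}}
\newcommand\bB{\mb{B}}
\newcommand\bG{\mb{G}}
\newcommand\bP{\mb{P}}
\newcommand\ba{\mb{a}}
\newcommand\bb{\mb{b}}
\newcommand\bd{\mb{d}}
\newcommand\bff{\mb{f}}
\newcommand\bg{\mb{g}}
\newcommand\bs{\mb{s}}
\newcommand\bu{\mb{u}}
\newcommand\bv{\mb{v}}
\newcommand\bx{\mb{x}}
\newcommand\by{\mb{y}}
\newcommand\bz{\mb{z}}
\newcommand\dopt{\widehat{\mb{d}}}
\newcommand\sL{\mathsf{L}}
\newcommand\sQ{\mathsf{Q}}
\newcommand\cA{\mathcal{A}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\FF{\mathbb{F}}
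\newcommand\he{^{\mathsf{H}}}
\newcommand\tp{^{\mathsf{T}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Design of Majorizers from Local Maxima of the Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Majorize-minimize algorithms need structured matrices that dominate a given
Hessian as tightly as possible.  McGaffin and Fessler design such a matrix by
ascending a quartic dual function of one vector and multiplying the result by
$3$.  We show that $T$ runs of the same ascent, with the same order of memory,
give a majorizer whose cost is within a factor $1+2/(T+1)$ of optimal.  This
holds for every Hessian and every structure, whichever local maxima the runs
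reach, and no deterministic use of $T$ runs improves the order $1/T$.  For a
single run we determine the smallest valid scale factor for every structure.
It is $1$, $3/2$ or $2$, and it is $3/2$ for diagonal and circulant majorizers
in dimension at least three.  We also give the exact worst-case factor for any
number of real or complex dual vectors and any $\ell_q$ cost with $1<q<\infty$.
Finally, we show that the strong duality claimed for the one-vector dual holds
for all Hessians exactly when the structure has at most three free parameters.
\end{abstract}

\section{Introduction}

A Hermitian matrix $\bM$ is a majorizer of an $N\times N$ Hermitian matrix
$\bH$, written $\bM\succeq\bH$, when $\bM-\bH$ is positive semidefinite.
Majorize-minimize algorithms for imaging substitute a cheap majorizer for an
expensive Hessian, and a tighter majorizer lets them take longer
steps~\cite{erdogan,muckley}.  McGaffin and Fessler~\cite{mf} proposed to fix a
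$K\times N$ matrix $\bK$ of full column rank, which we call the structure, and
to solve
\begin{align}
  \label{eq:primal}
  \dopt=\argmin_{\bd\in\Omega}\|\bd\|,\qquad
  \Omega=\{\bd\in\RR^K:\bM(\bd)\succeq\bH\},\qquad
  \bM(\bd)=\bK\he\diag(\bd)\bK .
\end{align}
To avoid storing dense matrices, they ascend the nonconcave dual function
\begin{align}
  \label{eq:dual1}
  \sL(\bz)=\bz\he\bH\bz-\frac12\big\||\bK\bz|^2\big\|^2,\qquad\bz\in\CC^N,
\end{align}
where $|\bK\bz|^2$ lists the squared moduli of the entries of $\bK\bz$.  Their
guarantee is that $3\,\bM(|\bK\bz|^2)\succeq\bH$ at every local maximizer.  They
also state that a global maximizer gives $\dopt$ exactly.  We will see that this
last statement is false in general, so that even a perfect solver
for~\eqref{eq:dual1} does not solve~\eqref{eq:primal}.

This paper shows that local maxima nevertheless suffice to
solve~\eqref{eq:primal}.  Start from $\ba_1=\bm0$, let $\bz_t$ be any local
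maximizer of~\eqref{eq:dual1} with $\bH-\bM(\ba_t)$ in place of $\bH$, and set
\begin{align}
  \label{eq:simple}
  \bd_t=\ba_t+2|\bK\bz_t|^2,\qquad \ba_{t+1}=\frac{t+1}{t+3}\,\bd_t .
\end{align}
Then every $\bM(\bd_t)$ majorizes $\bH$, and
\begin{align}
  \min_{t\le T}\|\bd_t\|\le\Big(1+\frac{2}{T+1}\Big)\|\dopt\| .
\end{align}
We also determine exactly what a single run can guarantee, both for each
structure in~\eqref{eq:dual1} and in the worst case when $\bz$ is replaced by
$r$ vectors.

The dual with $r$ vectors is a Burer--Monteiro factorization~\cite{bm}, and the
closest earlier result comes from that literature.
McRae~\cite[Lemma~1]{mcrae2}, refining~\cite{mcrae1}, bounds the violation of
convex optimality at second-order points of factored matrix sensing problems.
Applied to the dual above, his argument gives the scale factor $1+2/r$ for $r$
real vectors and $1+1/r$ for $r$ complex vectors.  In particular it already
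lowers $3$ to $2$, and we claim no credit for these bounds.  We improve them in
two ways.  For square $\bK$ and $r$ complex vectors the exact worst-case factor
is $1+1/(3r-1)$ once $N\ge3r$, and we find how it rises to McRae's value as
$K-N$ grows.  A single run thus needs order $1/\varepsilon$ vectors for accuracy
$\varepsilon$, whereas~\eqref{eq:simple} needs a fixed number.

Bounds of order $1/r$ on the suboptimality of local maxima under unit-diagonal
constraints are due to Mei, Misiakiewicz, Montanari and Oliveira~\cite{mmmo}.
See~\cite{rw,sharp} for sharp results on products of spheres
and~\cite{landscape} for other constraints.  The unit-diagonal problem
corresponds to $\bK=\bI$ with an $\ell_1$ cost, which we do not treat.

Semidefinite programs can also be solved in low memory by repeated eigenvector
computations~\cite{cgal,ding}.  The step counts of those methods depend on
the size of the solution and on the constraint map, whereas the number of runs
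in~\eqref{eq:simple} depends only on the accuracy.  A run may cost more than an
eigenvector, however, and we do not bound the number of ascent iterations within
it.

\section{Methods}

Let $\FF$ be $\RR$ or $\CC$, and set $\beta=1$ or $\beta=2$, respectively.  Let
$\bH\in\FF^{N\times N}$ be positive semidefinite, and let
$\bK\in\FF^{K\times N}$ have full column rank and rows $\bg_k\he$.  We use the
real inner product $\ip{\bA}{\bB}=\re\tr(\bA\he\bB)$ and its norm $\|\cdot\|$.
We write $[\bY]_k$ for the $k$th row of $\bY$ and $|\bY|^2$ for the vector of
squared row norms.

We allow the cost in~\eqref{eq:primal} to be $\|\bd\|_q$ with $1<q<\infty$, and
put $p=q/(q-1)$.  This covers the positive diagonal weights $w_k$ of~\cite{mf}:
multiply $d_k$ by $w_k^{1/q}$ and $\bg_k$ by $w_k^{-1/(2q)}$.  The dual function
of $\bZ\in\FF^{N\times r}$ and the design $\bd$ induced by $\bZ$ are
\begin{align}
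  \label{eq:dual}
  \sL(\bZ)=\ip{\bZ}{\bH\bZ}-\frac1p\sum_k s_k^p,\qquad
  d_k=s_k^{p-1},\qquad\text{where }\bs=|\bK\bZ|^2 .
\end{align}
The setting of~\cite{mf} is $\FF=\CC$, $r=1$, $q=2$.  Throughout,
\begin{align}
  \rho=\beta r,\qquad \kappa=2(p-1)=\frac{2}{q-1}.
\end{align}

Let $\bm\sigma_k=[\bK\bZ]_k/\sqrt{s_k}$, or any unit row vector if $s_k=0$.
Taylor expansion in the real variable $\tau$ gives
\begin{align}
  \sL(\bZ+\tau\bV)&=\sL(\bZ)+2\tau\ip{\bV}{(\bH-\bM(\bd))\bZ}
     +\tau^2\big(\ip{\bV}{\bH\bV}-\sQ(\bV)\big)+o(\tau^2),\\
  \label{eq:Q}
  \sQ(\bV)&=\sum_k d_k\Big(\|[\bK\bV]_k\|^2
     +\kappa\ip{\bm\sigma_k}{[\bK\bV]_k}^2\Big).
\end{align}
We call $\bZ$ a second-order point if
\begin{align}
  \label{eq:first}
  \bH\bZ&=\bM(\bd)\bZ,\\
  \label{eq:second}
  \ip{\bV}{\bH\bV}&\le\sQ(\bV)\qquad\text{for all }\bV\in\FF^{N\times r}.
\end{align}
Every local maximizer is a second-order point.  Our guarantees hold at all
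second-order points, and our lower bounds use true local maximizers.

\subsection{Sharp scaling for one run}

We prove the following two results about the scale factor.

\begin{itemize}
\item \emph{Result 1 (every rank).}  Let $n=\max\{0,\ \rho-1-(K-N)\}$ and
\begin{align}
  \label{eq:alpha}
  \alpha=\begin{cases}
    1,& N\le r\ \text{ or }\ K<\rho+r,\\[1mm]
    1+\dfrac{2}{(q-1)\rho+2n},&\text{otherwise.}
  \end{cases}
\end{align}
The design induced by any second-order point satisfies
\begin{align}
  \label{eq:guarantee}
  \alpha\,\bM(\bd)\succeq\bH,\qquad
  \|\bd\|_q\le\|\dopt\|_q\le\alpha\|\bd\|_q .
\end{align}
This factor is optimal for every $\FF$, $N$, $K$, $r$ and $q$.  Whenever
$1\le\lambda<\alpha$, some problem of these dimensions has a local maximizer
with $\dopt=\lambda\bd\ne\bm0$.  Appendices~\ref{app:upper}
and~\ref{app:sharp} prove the two halves.

\item \emph{Result 2 (every structure).}  Take $\FF=\CC$, $r=1$ and $q=2$.  Fix
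$\bK$, and let $m\ge N$ be the real dimension of $\{\bM(\bd):\bd\in\RR^K\}$.  The
least number $\alpha_\bK$ such that $\alpha_\bK\bM(|\bK\bz|^2)\succeq\bH$ for all
$\bH\succeq\bm0$ and all local maximizers $\bz$ is
\begin{align}
  \alpha_\bK=\begin{cases}
    1,& m=N\le2,\\
    3/2,& m=N\ge3,\\
    2,& m>N.
  \end{cases}
\end{align}
The proof is in Appendix~\ref{app:structure}.
\end{itemize}

For one real vector, $q=2$ and $N\ge2$, \eqref{eq:alpha} equals $3$.  The
factors in Result~2 therefore require a search over $\CC^N$, even when $\bH$ and
$\bK$ are real.

\subsection{Repeated dual ascent}

Now let $q=2$.  For a shift $\ba\in\RR^K$, define
\begin{align}
  \sL_{\ba}(\bZ)&=\ip{\bZ}{(\bH-\bM(\ba))\bZ}-\frac12\big\||\bK\bZ|^2\big\|^2,\\
  \nabla\sL_{\ba}(\bZ)&=2\bH\bZ-2\bK\he\diag\big(\ba+|\bK\bZ|^2\big)\bK\bZ .
\end{align}
The shift adds no matrix products to the gradient, and the exact line search
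of~\cite{mf} remains a cubic equation.  Put
\begin{align}
  \epsilon=\frac2\rho,\qquad
  \gamma_t=\frac{t+\epsilon}{t+1},\qquad
  \zeta_t=\frac{1+\epsilon}{t+1+2\epsilon},\qquad
  \eta_t=2-(1+\epsilon)\zeta_t .
\end{align}
Starting from $\bb_0=\bm0$, run $t=1,2,\dots$ computes
\begin{align}
  \label{eq:alg1}
  \ba_t&=\gamma_t\bb_{t-1},\\
  \bs_t&=|\bK\bZ_t|^2,\qquad\text{where $\bZ_t$ is any second-order point of }
     \sL_{\ba_t},\\
  \bd_t&=\ba_t+(1+\epsilon)\bs_t,\\
  \label{eq:alg4}
  \bb_t&=\begin{cases}\bs_1,&t=1,\\(1-\zeta_t)\ba_t+\eta_t\bs_t,&t\ge2.\end{cases}
\end{align}
For $\rho=2$ this is~\eqref{eq:simple}.  Each $\bZ_t$ is discarded after its
run, so the method stores $O(r(N+K))$ numbers however many runs it makes.

\begin{itemize}
\item \emph{Result 3 (convergence).}  Every $\bM(\bd_t)$ majorizes $\bH$, and for
every $T\ge1$,
\begin{align}
  \label{eq:rate}
  \min_{t\le T}\|\bd_t\|\le\Big(1+\frac{4}{\rho(T+1)}\Big)\|\dopt\| .
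\end{align}
This holds for every Hermitian $\bH$, semidefinite or not.  See
Appendix~\ref{app:repeat}.

\item \emph{Result 4 (the order is optimal).}  Consider a deterministic method
that knows $\bK$ and learns about $\bH$ only through $T$ adaptive queries.  In
each query it names a shift $\ba$ and receives an arbitrary global maximizer
$\bZ\in\FF^{N\times r}$ of $\sL_\ba$, together with $\bH\bZ$.  If its output
$\bd$ always lies in $\Omega$, then
\begin{align}
  \label{eq:lower}
  \sup\frac{\|\bd\|}{\|\dopt\|}\ge\sqrt{1+\frac{2}{\rho T}},
\end{align}
where the supremum is over all dimensions, structures, nonzero
$\bH\succeq\bm0$ and valid answers.  See Appendix~\ref{app:lower}.
\end{itemize}

For large $T$ the excess costs in~\eqref{eq:rate} and~\eqref{eq:lower} differ by
a factor of $4$.  Because $\dopt$ is the projection of $\bm0$ onto $\Omega$, we
have $\|\bd_t-\dopt\|^2\le\|\bd_t\|^2-\|\dopt\|^2$, so the best design found
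converges to $\dopt$.

Errors from stopping the runs early do not accumulate.  The proof
of~\eqref{eq:rate} uses only $\ip{\bZ_t}{\nabla\sL_{\ba_t}(\bZ_t)}=0$, which one
can enforce by maximizing over the scale of $\bZ_t$.  The proof that
$\bd_t\in\Omega$ uses only the curvature condition~\eqref{eq:second} of run $t$.
If that condition holds with $\delta\|\bK\bV\|^2$ added on the right, the same
proof gives $\bd_t+\delta\bm1\in\Omega$.

\subsection{The duality gap}

The argument for strong duality in~\cite[Appendix~A]{mf} takes a normal vector
of $\Omega$ at $\dopt$ to be a multiple of a single vector $|\bK\bz|^2$.  In
general it is only a multiple of a sum of such vectors.  The correct statement
is as follows.

\begin{itemize}
\item \emph{Result 5.}  Take $\FF=\CC$, $r=1$ and $q=2$, and let $m$ be as in
Result~2.  The equality $\max\sL=\frac12\|\dopt\|^2$ holds for all
$\bH\succ\bm0$ if and only if $m\le3$.  In all cases
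\begin{align}
  \label{eq:gap}
  \max\sL\le\frac12\|\dopt\|^2\le\frac{2N}{N+1}\max\sL ,
\end{align}
and for every $N$ the second inequality is attained with $\bH=\bI$ and a
suitable $\bK$.  Appendix~\ref{app:gap} gives the proof.
\end{itemize}

The tools for Result~5 are standard.  They are the rank reduction of
Pataki~\cite{pataki} and the random rounding used for the $L_p$ Grothendieck
problem, which is surveyed in~\cite{kn}.

\section{Examples}

\subsection{Diagonal and circulant majorizers}

Table~\ref{tab} applies our results to three structures used in~\cite{mf}.
Diagonal and circulant structures have $m=N$, and their sum has $m>N$.

\begin{table}[h]
\centering
\caption{Guaranteed ratio of the cost of the majorizer to the optimal cost, for
one complex dual vector and $N\ge3$.  In the first three numerical columns this
is also the scale factor.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
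Structure & \cite{mf} & From \cite{mcrae2} & Result 2 & Result 3 ($T$ runs)\\
\midrule
Diagonal & $3$ & $2$ & $3/2$ & $1+2/(T+1)$\\
Circulant & $3$ & $2$ & $3/2$ & $1+2/(T+1)$\\
Circulant plus diagonal & $3$ & $2$ & $2$ & $1+2/(T+1)$\\
\bottomrule
\end{tabular}
\end{table}

The factor $3/2$ is needed already for $N=3$.  Let $\bK=\bI$,
$\bff=(1,e^{2\pi\mathrm{i}/3},e^{4\pi\mathrm{i}/3})\tp$ and
\begin{align}
  \bH=\tfrac13\bm1\bm1\he+\tfrac\lambda3\bff\bff\he,\qquad 1<\lambda<\tfrac32 .
\end{align}
Up to scaling, this is a case of the construction in Appendix~\ref{app:sharp}.
The vector $\bz=\bm1$ is a local maximizer that induces $\bd=\bm1$, while
$\dopt=\lambda\bm1$.

\subsection{An isotropic structure}
\label{sec:iso}

Let $q=2$ and write $\cA(\bX)=(\bg_k\he\bX\bg_k)_{k\le K}$.  For every $N$ there
is a structure with
\begin{align}
  \label{eq:iso}
  \|\cA(\bX)\|^2=(\tr\bX)^2+\frac2\beta\tr(\bX^2)
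  \qquad\text{for all Hermitian }\bX .
\end{align}
Indeed, the right side equals $\mathbb{E}(\bg\he\bX\bg)^2$ for a standard
Gaussian $\bg\in\FF^N$, so it is a positive multiple of the same average over
the unit sphere.  By Carath\'eodory's theorem, this average of quadratic forms
in $\bX$ is a finite convex combination of them, and the weights can be absorbed
into the rows.  Taking $\bX=\bz\bz\he$ shows that $\bK$ has full column rank.

Appendix~\ref{app:gap} recalls that $\frac12\|\dopt\|^2$ is the maximum of
$\ip{\bH}{\bX}-\frac12\|\cA(\bX)\|^2$ over $\bX\succeq\bm0$.  Let $\bH$ be an
orthogonal projector of rank $j\ge1$, and put $\tau=\ip{\bH}{\bX}$.  Then
$\tr\bX\ge\tau$ and $\tr(\bX^2)\ge\tau^2/j$, with equality for $\bX=\tau\bH/j$.
Maximizing over $\tau$ gives
\begin{align}
  \label{eq:proj}
  \|\dopt\|^2=\Big(1+\frac{2}{\beta j}\Big)^{-1}.
\end{align}

Now take $\FF=\CC$, $r=1$ and $\bH=\bI$.  Then $\sL(\bz)=\|\bz\|^2-\|\bz\|^4$ has
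maximum $1/4$, whereas $\frac12\|\dopt\|^2=N/(2N+2)$.  Moreover,
polarizing~\eqref{eq:iso} shows that a global maximizer induces the matrix
$\frac12\bI+\bz\bz\he$.  For $N\ge2$, even this matrix must be doubled before it
majorizes $\bH$.

\section{Conclusions and future work}

We determined the exact scale factor that turns a local maximum of the dual into
a majorizer.  We then removed the loss from scaling by repeating the ascent on
shifted Hessians.  The repeated method keeps the linear memory of~\cite{mf} and
converges to the optimal majorizer, at a rate that is independent of the problem
and has the best possible order.

The best constant between~\eqref{eq:rate} and~\eqref{eq:lower} remains open, as
does the analogue of Result~2 for $r\ge2$ complex vectors.  We have not tested
the repeated method on imaging data.

\appendices

\section{Sufficiency of the scale factor}
\label{app:upper}

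Let $\bZ$ be a second-order point and $\bM=\bM(\bd)$.  By~\eqref{eq:first},
feasibility of $\dopt$ and H\"older's inequality,
\begin{align}
  \|\bd\|_q^q=\ip{\bd}{\bs}=\ip{\bZ}{\bH\bZ}\le\ip{\dopt}{\bs}
  \le\|\dopt\|_q\|\bd\|_q^{q-1}.
\end{align}
Hence $\|\bd\|_q\le\|\dopt\|_q$.  The rest of~\eqref{eq:guarantee} follows once
we show $\alpha\bM\succeq\bH$.  Below, $\bu$ denotes a row vector in
$\FF^{1\times r}$, a real Euclidean space of dimension $\rho$.

\subsection{The general case}

We prove the bound with $\alpha=1+(\rho/\kappa+n)^{-1}$, which is the second line
of~\eqref{eq:alpha}, using only~\eqref{eq:second}.  That inequality stays true if
we replace $\bd$ by $\bd+\delta\bm1$ and keep the $\bm\sigma_k$.  We may
therefore assume that all $d_k>0$ and let $\delta\downarrow0$ at the end.

Let $\lambda$ be the largest generalized eigenvalue of $(\bH,\bM)$, with
$\bH\bx=\lambda\bM\bx$ and $\bx\he\bM\bx=1$.  We must show $\lambda\le\alpha$,
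and may assume $\lambda>1$.  All generalized eigenvalues are nonnegative, so
$\bH\succeq\lambda\bM\bx\bx\he\bM$.

Let $\mathcal{R}$ be the range of $\diag(\bd)^{1/2}\bK$.  It contains the unit
vector $\bv=\diag(\bd)^{1/2}\bK\bx$.  Define the real-linear map
$\Sigma:\FF^{K\times r}\to\RR^K$ by $[\Sigma\bU]_k=\ip{\bm\sigma_k}{[\bU]_k}$.
With $\bU=\diag(\bd)^{1/2}\bK\bV$, inequality~\eqref{eq:second} implies
\begin{align}
  \label{eq:test}
  \lambda\|\bv\he\bU\|^2\le\|\bU\|^2+\kappa\|\Sigma\bU\|^2
  \qquad\text{whenever the columns of $\bU$ lie in }\mathcal{R}.
\end{align}
The directions $\bU=\bv\bu$ give McRae's bound.  We add to them the best
correction orthogonal to $\bv$.

Let $\bP$ be the orthogonal projector onto $\mathcal{R}\cap\bv^\perp$, which has
dimension $N-1$.  The adjoint $\Sigma^*$ sends $\by\in\RR^K$ to the matrix with
rows $y_k\bm\sigma_k$, so it is an isometry.  The real $K\times K$ matrix
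$\bG=\Sigma\bP\Sigma^*$ has $G_{kk}=P_{kk}$, and therefore
\begin{align}
  \label{eq:G}
  \bm0\preceq\bG\preceq\bI,\qquad\tr(\bI-\bG)=K-N+1 .
\end{align}
Let $\bA$ be the real $K\times\rho$ matrix of the map $\bu\mapsto\Sigma(\bv\bu)$
in an orthonormal basis.  Since
$\ip{\bm\sigma_k}{v_k\bu}=\ip{\overline{v_k}\bm\sigma_k}{\bu}$, its $k$th row has
norm $|v_k|$.  Thus $\tr(\bA\tp\bA)=1$.

Put $\mb{E}=\bG+\kappa^{-1}\bI$.  Given $\bu$, choose
\begin{align}
  \by=\mb{E}^{-1}\Sigma(\bv\bu),\qquad\bU=\bv\bu-\bP\Sigma^*\by .
\end{align}
Then $\bv\he\bU=\bu$, $\|\bU\|^2=\|\bu\|^2+\by\tp\bG\by$ and
$\Sigma\bU=\mb{E}\by-\bG\by=\by/\kappa$.  Substituting in~\eqref{eq:test},
\begin{align}
  (\lambda-1)\|\bu\|^2\le\by\tp\mb{E}\by=\|\mb{E}^{-1/2}\Sigma(\bv\bu)\|^2 .
\end{align}
So $\mb{C}=\mb{E}^{-1/2}\bA$ has rank $\rho$, and
$\mb{C}\mb{C}\tp\succeq(\lambda-1)\bm\Pi$, where $\bm\Pi$ is the orthogonal
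projector onto its range.  By~\eqref{eq:G}, $\tr(\bm\Pi\bG)$ is nonnegative and
at least $\rho-(K-N+1)$, so it is at least $n$.  Consequently
\begin{align}
  1=\tr(\bA\tp\bA)=\tr(\mb{C}\mb{C}\tp\mb{E})
  \ge(\lambda-1)\tr(\bm\Pi\mb{E})\ge(\lambda-1)\Big(\frac\rho\kappa+n\Big),
\end{align}
which is the claim.

\subsection{The case $\alpha=1$}

This part adapts a dimension count from~\cite{bvb}.  Fix $\bx\in\FF^N$.  It
suffices to find $\bu\ne\bm0$ and an $r\times r$ matrix $\bB$ such that
$\bV=\bx\bu-\bZ\bB$ satisfies
\begin{align}
  \label{eq:tangent}
  \ip{[\bK\bZ]_k}{[\bK\bV]_k}=0\qquad\text{for all }k .
\end{align}
For then~\eqref{eq:first} and~\eqref{eq:second} give
$\|\bu\|^2\,\bx\he(\bH-\bM)\bx=\ip{\bV}{(\bH-\bM)\bV}\le0$.

If $\bZ$ has rank less than $r$, take $\bB=\bm0$ and $\bu$ with
$\bZ\bu\he=\bm0$.  If $\bZ$ has rank $r$ and $N\le r$, then $\bZ$ is invertible
and we can make $\bV=\bm0$.

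In the remaining case $\bZ$ has rank $r$ and $K-r<\rho$.  The matrix $\bK\bZ$ has
$r$ independent rows.  As $\bB$ varies, the vectors
$(\ip{[\bK\bZ]_k}{[\bK\bZ]_k\bB})_k$ therefore fill a subspace
$\mathcal{T}\subseteq\RR^K$ of dimension at least $r$.  The real-linear map
$\bu\mapsto(\ip{[\bK\bZ]_k}{[\bK\bx]_k\bu})_k$ into $\RR^K/\mathcal{T}$ has a
nonzero kernel because $K-r<\rho$.  This gives~\eqref{eq:tangent}.

\section{Necessity of the scale factor}
\label{app:sharp}

Assume $N>r$ and $K\ge\rho+r$, and fix $1\le\lambda<\alpha$.  It is enough to
build an example with $K_0=\rho+r$ rows and $N_0=r+1+n$ columns.  Indeed,
$N_0\le N$ and $K_0-N_0\le K-N$, so we can reach size $K\times N$ by adding to
$\bK$ a diagonal identity block and some zero rows.  Padding $\bH$ and $\bZ$ with
zeros then preserves local maximality and pads $\bd$ and $\dopt$ with zeros.

For $\FF=\RR$, the rows of our local maximizer are, up to signs and lengths, the
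axial configuration of O'Carroll, Srinivas and Vijayaraghavan~\cite{osv}.  We
choose the structure and the lengths to match Appendix~\ref{app:upper}.

\subsection{The subspaces}

Split the $K_0$ coordinates into $r$ blocks of size $\beta+1$, and write
$\bx_{[j]}$ for block $j$ of a vector $\bx$.  Let $\mathcal{C}$ be the
$r$-dimensional space of vectors that are constant on each block.  With
$\omega=e^{2\pi\mathrm{i}/(\beta+1)}$, let $\bff_j$ equal
$(1,\omega,\dots,\omega^\beta)\tp/\sqrt{\beta+1}$ on block $j$ and zero
elsewhere.  The $\bff_j$, together with their conjugates when $\FF=\CC$, form an
orthonormal basis of $\mathcal{C}^\perp$.  For $\xi\in\FF$,
\begin{align}
  \label{eq:realpart}
  \|\re(\xi\bff_j)\|=\|\re(\xi\overline{\bff_j})\|=|\xi|/\sqrt\beta .
\end{align}

Let $n_2=\min\{n,(\beta-1)r\}$ and $n_1=n-n_2\le r-1$.  Define
\begin{align}
  \mathcal{N}_1=\Big\{\sum_{j\le n_1+1}\xi_j\bff_j:\sum_j\xi_j=0\Big\},\qquad
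  \mathcal{N}_2=\operatorname{span}\{\overline{\bff_j}:j\le n_2\},\qquad
  \mathcal{N}=\mathcal{N}_1\oplus\mathcal{N}_2 .
\end{align}
Put $\pi_j'=n_1/(n_1+1)$ for $j\le n_1+1$ and $\pi_j''=1$ for $j\le n_2$, with
both zero otherwise.  Let $\pi_j=\pi_j'+\pi_j''$, so that
$\sum_j\pi_j=n=\dim\mathcal{N}$.

If $\by=\by'+\by''$ with $\by'\in\mathcal{N}_1$ and $\by''\in\mathcal{N}_2$, the
coefficient of $\bff_j$ in $\by'$ has modulus at most $(\pi_j')^{1/2}\|\by'\|$.
That of $\overline{\bff_j}$ in $\by''$ has modulus at most
$(\pi_j'')^{1/2}\|\by''\|$.  By~\eqref{eq:realpart} and the Cauchy--Schwarz
inequality,
\begin{align}
  \label{eq:Nbound}
  \|\re\by_{[j]}\|\le\sqrt{\pi_j/\beta}\,\|\by\|\qquad\text{for }\by\in\mathcal{N}.
\end{align}

Set
\begin{align}
  \mu_j=(\alpha-1)\Big(\frac\beta\kappa+\pi_j\Big),\qquad
  \bv=\sum_j\sqrt{\mu_j}\,\bff_j .
\end{align}
Then $\|\bv\|^2=(\alpha-1)(\rho/\kappa+n)=1$.  If $n_1>0$, then $n_2\in\{0,r\}$
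and $\mu_j$ is constant for $j\le n_1+1$.  Hence $\bv\perp\mathcal{N}$ in all
cases.

Let $\bx=\xi\bv+\by$ with $\by\in\mathcal{N}$.  For each $j$,
\eqref{eq:realpart} and~\eqref{eq:Nbound} give
\begin{align}
  \sqrt{\frac{\mu_j}{\beta}}\,|\xi|
  \le\|\re\bx_{[j]}\|+\sqrt{\frac{\pi_j}{\beta}}\,\|\by\|
  \le\Big(\frac1\kappa+\frac{\pi_j}{\beta}\Big)^{1/2}
     \Big(\kappa\|\re\bx_{[j]}\|^2+\|\by\|^2\Big)^{1/2}.
\end{align}
Squaring, inserting $\mu_j$ and adding $|\xi|^2$ yields
\begin{align}
  \label{eq:key}
  \alpha|\bv\he\bx|^2\le\|\bx\|^2+\kappa\|\re\bx_{[j]}\|^2 .
\end{align}

\subsection{The problem and its local maximizer}

Let the columns of $\bB$ be an orthonormal basis of the $N_0$-dimensional space
$\mathcal{C}\oplus\FF\bv\oplus\mathcal{N}$, and let $\bP_{\mathcal{C}}$ be the
orthogonal projector onto $\mathcal{C}$.  The numbers $w_k=|v_k|^2$ are positive,
are constant on blocks and sum to $1$.  Define
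\begin{align}
  \bK=\diag\big(w_k^{-1/(2q)}\big)\bB,\qquad
  \bH=\bB\he(\bP_{\mathcal{C}}+\lambda\bv\bv\he)\bB .
\end{align}
We use the coordinates $\bY=\bB\bZ$.  For $k$ in block $j$, let row $k$ of
$\bY_0$ be $\sqrt{w_k}$ times the $j$th standard basis vector.  The columns of
$\bY_0$ lie in $\mathcal{C}$.  At this point $s_k=w_k^{1/p}$ and $d_k=w_k^{1/q}$,
so $\bM(\bd)=\bI$ and $\|\bs\|_p=\|\bd\|_q=1$.

Since $\bH\preceq\lambda\bI$, we have $\lambda\bd\in\Omega$.  Testing any
$\bd'\in\Omega$ on the vector $\bB\he\bv$ gives
$\lambda\le\ip{\bd'}{\bs}\le\|\bd'\|_q$.  The minimizer is unique, so
$\dopt=\lambda\bd$.

It remains to show that $\bY_0$ is a local maximizer.  Put
$\tau_k=\|[\bY]_k\|^2/w_k$ and $\bU=\bY-\bP_{\mathcal{C}}\bY$.  The columns
$\bx^1,\dots,\bx^r$ of $\bU$ lie in $\FF\bv\oplus\mathcal{N}$.  Using
$\|\bP_{\mathcal{C}}\bY\|^2=\sum_kw_k\tau_k-\|\bU\|^2$, we find
\begin{align}
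  \label{eq:Lexample}
  \sL=\frac1q+\lambda\|\bv\he\bU\|^2-\|\bU\|^2-\sum_kw_kh(\tau_k),\qquad
  h(\tau)=\frac{\tau^p}{p}-\tau+\frac1q .
\end{align}
The value at $\bY_0$ is $1/q$.  As $\bY\to\bY_0$ we have
$h(\tau_k)=(\kappa/4+o(1))(\tau_k-1)^2$.

Let $\bar\tau_j$ be the mean of $\tau_k$ over block $j$.  Within a block, the
rows of $\bP_{\mathcal{C}}\bY$ are equal and those of $\bU$ sum to zero.  For $k$
in block $j$, therefore,
\begin{align}
  w_k(\tau_k-\bar\tau_j)=2\ip{[\bP_{\mathcal{C}}\bY]_k}{[\bU]_k}+O(\|\bU\|^2)
  =2\sqrt{w_k}\,\re x^j_k+o(1)\|\bU\| .
\end{align}
The mean minimizes the sum of squared deviations on each block, so
\begin{align}
  \sum_kw_kh(\tau_k)\ge\kappa\sum_j\|\re\bx^j_{[j]}\|^2-o(1)\|\bU\|^2 .
\end{align}
Insert this in~\eqref{eq:Lexample} and apply~\eqref{eq:key} to each column
$\bx^j$ with its own block $j$.  We obtain
\begin{align}
  \sL-\frac1q\le-\Big(1-\frac\lambda\alpha-o(1)\Big)\|\bU\|^2\le0
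\end{align}
near $\bY_0$.  This completes the proof of Result~1.

\section{The scale factor for a fixed structure}
\label{app:structure}

Let $\FF=\CC$, $r=1$ and $q=2$.  Delete the zero rows of $\bK$, and replace each
maximal family of parallel rows $c_k\bg\he$ by the single row
$(\sum_k|c_k|^4)^{1/4}\bg\he$.  This changes neither $\sL$, nor the induced
matrix, nor $m$.  Now $m=N$ if $K=N$.  If $K>N$, use $N$ independent rows as
coordinates.  Any further row has at least two nonzero entries, so its outer
product is not diagonal and $m>N$.

All invertible structures are equivalent under a linear change of variables.
For $K=N$, Result~1 therefore gives $\alpha_\bK=3/2$ when $N\ge3$ and
$\alpha_\bK\le1$ when $N\le2$.  Equation~\eqref{eq:first} excludes a factor below
$1$.

For $K>N$, Result~1 gives $\alpha_\bK\le2$.  We fix $1\le\lambda<2$ and construct
a local maximizer that needs the factor $\lambda$.  If deleting some row lowers
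the rank, then reordering the rows and changing variables makes $\bK$ block
diagonal, with blocks $\bK'$ and $1$.  The structure $\bK'$ again has
nonparallel rows and more rows than columns, and an example for $\bK'$ extends by
zeros.  By induction, we may assume that $\bK$ keeps full column rank after
deletion of any one row.  Note that $N\ge2$.

For $\bz\in\CC^N$ put $\by=\bK\bz$, $\bM=\bM(|\by|^2)$ and
$\mb{S}=\bK\tp\diag(\overline{y_k}^{\,2})\bK$.  Since
$2(\re\xi)^2=|\xi|^2+\re\xi^2$, the form~\eqref{eq:Q} is
\begin{align}
  \label{eq:QS}
  \sQ(\bx)=\bx\he\bM\bx+2\sum_k\big(\re(\overline{y_k}[\bK\bx]_k)\big)^2
  =2\,\bx\he\bM\bx+\re(\bx\tp\mb{S}\bx).
\end{align}

We claim that $\bz$ can be chosen with $\mb{S}$ singular and $\bM\succ\bm0$.  The
finitely many subspaces $\{\bz:y_k=y_l=0\}$, $k\ne l$, have complex codimension
two.  A generic two-dimensional complex subspace meets each of them only at
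$\bm0$.  On that subspace $\overline{\det\mb{S}}$ is a homogeneous polynomial of
degree $2N$ in two complex variables, or is identically zero.  It therefore
vanishes at some $\bz\ne\bm0$.  At most one $y_k$ is zero there, so
$\bM\succ\bm0$.

Choose $\bv$ with $\mb{S}\bv=\bm0$ and $\bv\he\bM\bv=1$.  Then
$\bz\he\bM\bv=\bz\tp\mb{S}\bv=0$.  Define
\begin{align}
  \bH=\frac{\bM\bz\bz\he\bM}{\bz\he\bM\bz}+\lambda\bM\bv\bv\he\bM ,
\end{align}
so that $\bH\bz=\bM\bz$ and $\bz$ is stationary.

Write any direction as $\bx=\xi\bv+\bx'$, where $\bx'=\tau\bz+\bx''$ and $\bx''$
is $\bM$-orthogonal to $\bz$ and $\bv$.  The second expression in~\eqref{eq:QS}
gives $\sQ(\bx)=2|\xi|^2+\sQ(\bx')$.  The first then gives
\begin{align}
  \sQ(\bx)-\bx\he\bH\bx=(2-\lambda)|\xi|^2+(\bx'')\he\bM\bx''
   +2\sum_k\big(\re(\overline{y_k}[\bK\bx']_k)\big)^2 .
\end{align}
This is positive unless $\xi=0$, $\bx''=\bm0$ and $\re\tau=0$.  Thus $\bz$ is a
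strict local maximizer on the real hyperplane $\{\bx:\im(\bz\he\bx)=0\}$.  Every
nearby vector can be moved into that hyperplane by a small change of phase, which
preserves $\sL$.  Hence $\bz$ is a local maximizer on $\CC^N$.  Finally
$\bv\he\bH\bv=\lambda\,\bv\he\bM\bv$, so $\alpha_\bK\ge\lambda$.  Letting
$\lambda\uparrow2$ proves Result~2.

\section{Convergence of repeated ascent}
\label{app:repeat}

Let $q=2$ and $\theta=1+\epsilon\in(1,3]$.  Conditions~\eqref{eq:first}
and~\eqref{eq:second} were derived without using semidefiniteness.  At a
second-order point $\bZ$ of $\sL_\ba$ they hold with $\bH-\bM(\ba)$ in place of
$\bH$, with $\kappa=2$ and with $\bd=\bs=|\bK\bZ|^2$.  We draw two consequences.

First, following~\cite{mcrae2}, average~\eqref{eq:second} over $\bV=\bx\bu$,
where $\bu$ runs through a real orthonormal basis of $\FF^{1\times r}$.  Since
$\sum_\bu\ip{\bm\sigma_k}{\xi\bu}^2=|\xi|^2$, we get
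$\bH-\bM(\ba)\preceq(1+2/\rho)\bM(\bs)$.  So $\ba+\theta\bs\in\Omega$, and every
$\bd_t$ is feasible.

Second, the inner product of~\eqref{eq:first} with $\bZ$ gives
\begin{align}
  \label{eq:cut}
  \ip{\bs}{\dopt}\ge\ip{\bZ}{\bH\bZ}=\ip{\bs}{\ba+\bs}.
\end{align}
A run thus acts as a projection of $\ba$ onto $\Omega$ with a relative error of
the kind studied in~\cite{ss}.  The shrinkage towards $\bm0$
in~\eqref{eq:simple} is Halpern's device~\cite{halpern}.

Define
\begin{align}
  \phi(\bb)=2\ip{\bb}{\dopt}-\|\bb\|^2\le\|\dopt\|^2,\qquad
  c_t=\frac{t+1}{t+1+2\epsilon},\qquad R=\min_{t\le T}\|\bd_t\| .
\end{align}
We show by induction that
\begin{align}
  \label{eq:induct}
  \phi(\bb_t)\ge c_t^2R^2\qquad\text{for }1\le t\le T .
\end{align}
At $t=T$ this gives $R\le\|\dopt\|/c_T$, which is~\eqref{eq:rate}.

For $t=1$ we have $\ba_1=\bm0$ and $c_1=1/\theta$.  By~\eqref{eq:cut},
$\phi(\bb_1)\ge\|\bs_1\|^2=c_1^2\|\bd_1\|^2$.

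For $t\ge2$, drop the index $t$ from $c$, $\gamma$, $\zeta$, $\eta$ and $\bs$.
Write $\bb=\bb_{t-1}$ and $\mu=\gamma(1-\zeta)>0$.  Then $\bb_t=\mu\bb+\eta\bs$
and $\bd_t=\gamma\bb+\theta\bs$.  Also $\eta>0$, because $\zeta<1/2$ and
$\theta\le3$.  Using~\eqref{eq:cut} with $\ba=\gamma\bb$,
\begin{align}
  \label{eq:expand}
  \phi(\bb_t)\ge\mu\phi(\bb)+\mu(1-\mu)\|\bb\|^2
    +2\eta(\gamma-\mu)\ip{\bb}{\bs}+\eta(2-\eta)\|\bs\|^2 .
\end{align}
The parameters satisfy $\gamma c=1-\zeta$ and $c=1-2\zeta+2\zeta/\theta$.  Hence
\begin{align}
  \nu:=c(1-\mu)=c-(1-\zeta)^2=\frac{\zeta\eta}{\theta}>0,
\end{align}
and it follows that
\begin{align}
  \mu(1-\mu)=\nu\gamma^2,\qquad\eta(\gamma-\mu)=\nu\gamma\theta,\qquad
  \eta(2-\eta)=\nu\theta^2 .
\end{align}
The last three terms of~\eqref{eq:expand} therefore sum to $\nu\|\bd_t\|^2$.  By
the induction hypothesis,
\begin{align}
  \phi(\bb_t)\ge\big(\mu c_{t-1}^2+c(1-\mu)\big)R^2 .
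\end{align}

It remains to check that $c(1-c)\ge\mu(c-c_{t-1}^2)$.  With $l=t+1+2\epsilon$,
\begin{align}
  c(1-c)=\frac{2\epsilon(t+1)}{l^2},\qquad
  \mu=\frac{(t+\epsilon)^2}{l(t+1)},\qquad
  c-c_{t-1}^2=\frac{2\epsilon(t^2+2t+2\epsilon t+2\epsilon)}{l(t+2\epsilon)^2}.
\end{align}
After clearing denominators, the required inequality follows from the identity
\begin{align}
  (t+1)^2(t+2\epsilon)^2-(t+\epsilon)^2(t^2+2t+2\epsilon t+2\epsilon)
  =(t+2\epsilon-\epsilon^2)^2+\epsilon(2-\epsilon)(t+\epsilon)^2 ,
\end{align}
whose right side is nonnegative for $0<\epsilon\le2$.  This
proves~\eqref{eq:induct} and Result~3.

\section{Size of the duality gap}
\label{app:gap}

Let $q=2$.  We first recall the usual matrix dual, over either field.  For
$\bX\succeq\bm0$ put $\ell(\bX)=\ip{\bH}{\bX}-\frac12\|\cA(\bX)\|^2$, so that
$\sL(\bZ)=\ell(\bZ\bZ\he)$.  For $\bd\in\Omega$,
\begin{align}
  \label{eq:gapid}
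  \frac12\|\bd\|^2-\ell(\bX)
  =\ip{\bM(\bd)-\bH}{\bX}+\frac12\|\bd-\cA(\bX)\|^2\ge0 .
\end{align}
Since $\bK$ has full column rank, $\ell$ attains its maximum at some
$\widehat\bX\succeq\bm0$.  The optimality conditions say that
$\bd=\cA(\widehat\bX)$ lies in $\Omega$ and makes~\eqref{eq:gapid} zero.  Hence
$\max\ell=\frac12\|\dopt\|^2$, and $\bX\succeq\bm0$ is a maximizer exactly when
\begin{align}
  \label{eq:opt}
  \cA(\bX)=\dopt,\qquad(\bM(\dopt)-\bH)\bX=\bm0 .
\end{align}
From here on $\FF=\CC$ and $r=1$.  Since $\sL$ attains its maximum, the gap is
zero exactly when some $\bX\succeq\bm0$ of rank at most one
satisfies~\eqref{eq:opt}.

Suppose $m\le3$, and take a maximizer $\bX$ of least rank.  If that rank is at
least two, the Hermitian matrices supported on the range of $\bX$ form a space of
dimension at least four.  The map $\cA$ has rank $m$, so it annihilates some
$\bm\Delta\ne\bm0$ in this space.  For a suitable real $\tau$, the matrix
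$\bX+\tau\bm\Delta$ is positive semidefinite, has smaller rank and
satisfies~\eqref{eq:opt}.  This contradiction shows that the gap is zero.

Suppose $m\ge4$.  There is $\bB\in\CC^{N\times2}$ such that the outer products of
the vectors $\bB\he\bg_k$ span the $2\times2$ Hermitian matrices:
\begin{itemize}
\item If $N=2$, take $\bB=\bI$.
\item If $N\ge4$, let $\bB\he$ send four independent $\bg_k$ to $(1,0)$, $(0,1)$,
$(1,\mathrm{i})$ and $(1,1)$.
\item If $N=3$, then up to order and nonzero scalar multiples there are
independent $\bg_1,\bg_2,\bg_3$ and $\bg_4=\bg_1+\bg_2+\xi\bg_3$ with
$\xi\in\{0,1\}$.  Send the first three to $(1,0)$, $(0,1)$ and $(1,\mathrm{i})$.
The third and fourth outer products have off-diagonal entries $-\mathrm{i}$ and
$(1+\xi)(1-\mathrm{i}\xi)$, which are independent over $\RR$.
\end{itemize}
After a small perturbation, $\bB\he\bg_k\ne\bm0$ whenever $\bg_k\ne\bm0$.  Put
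\begin{align}
  \bd=\cA(\bB\bB\he),\qquad\bM=\bM(\bd)\succ\bm0,\qquad
  \bH=\bM\bB(\bB\he\bM\bB)^{-1}\bB\he\bM .
\end{align}
Then $\bM-\bH$ is positive semidefinite, and its null space is the range of
$\bB$.  By~\eqref{eq:gapid} with $\bX=\bB\bB\he$, we have $\dopt=\bd$.  If
$\bz\bz\he$ satisfied~\eqref{eq:opt}, then $\bz=\bB\bx$ for some $\bx\in\CC^2$,
and the spanning property would force $\bx\bx\he=\bI$.  This is impossible, so
the gap is positive.  Both optimal values are finite convex functions of $\bH$,
hence continuous.  The gap thus stays positive for $\bH+\delta\bI\succ\bm0$ with
small $\delta>0$.

The first inequality of~\eqref{eq:gap} is contained in~\eqref{eq:gapid}.  For the
second, let $\bx$ be uniform on the unit sphere of $\CC^N$, and put
$\bz=\sqrt{\tau N}\,\widehat\bX^{1/2}\bx$.  We have
$\mathbb{E}\,\bx\bx\he=\bI/N$,
$\mathbb{E}|\bg\he\bx|^4=2\|\bg\|^4/(N(N+1))$ and
$\ip{\bH}{\widehat\bX}=\|\dopt\|^2$.  Therefore
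\begin{align}
  \mathbb{E}\,\sL(\bz)=\Big(\tau-\frac{N}{N+1}\tau^2\Big)\|\dopt\|^2 .
\end{align}
The choice $\tau=(N+1)/(2N)$ gives~\eqref{eq:gap}.  Section~\ref{sec:iso}
exhibits equality, completing the proof of Result~5.

\section{Lower bound for repeated runs}
\label{app:lower}

Take the structure~\eqref{eq:iso} with $N>rT$, and run the method on $\bH=\bI$.
Let $\bZ_1,\dots,\bZ_T$ be the answers and $\bd$ the output.  Let $\bP$ be an
orthogonal projector of rank $rT$ whose range contains all columns of all the
$\bZ_t$.

Replacing $\bI$ by $\bP$ does not increase any value of any $\sL_\ba$, and it
leaves the values at the $\bZ_t$ unchanged.  Each $\bZ_t$ is therefore still a
global maximizer for its shift, and $\bP\bZ_t=\bZ_t$.  The same answers are valid
for $\bH=\bP$, and they lead to the same output $\bd$.

Since $\bM(\bd)\succeq\bI$, formula~\eqref{eq:proj} with $j=N$ bounds $\|\bd\|$
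from below.  The same formula with $j=rT$ gives the optimal cost for $\bH=\bP$.
On that problem,
\begin{align}
  \frac{\|\bd\|^2}{\|\dopt\|^2}\ge\frac{1+2/(\rho T)}{1+2/(\beta N)} .
\end{align}
Letting $N\to\infty$ proves Result~4.

\end{document}
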